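# Efficient and Unbounded Data Poisoning Are Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahloujifar and Mahmoody asked whether robust learning can benefit from the fact that attackers run in polynomial time. For attacks on test inputs, Garg, Jha, Mahloujifar and Mahmoody showed that it can. We answer the question for attacks on training data in the standard contamination models, including nasty, malicious, Huber, clean-label, label-flipping and deletion attacks.

First, we show that computational hardness does not improve the tolerable corruption rate or the achievable accuracy. Suppose an efficient learner uses $m$ examples of $d$ bits and withstands polynomial-size attackers. When run on a random subsample of $O(m^5d)$ examples, it withstands unbounded attackers who see the whole training set. The proof is an efficient algorithm that turns one poisoned training set into a small circuit that poisons fresh data almost equally well.

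Second, we show that hardness does save samples. If one-way functions exist, some task needs $O(1)$ samples against efficient attackers and $\Omega(d^{1-\gamma})$ against unbounded ones, for any constant $\gamma>0$. Thus the exponent of $d$ above is optimal.

Third, we identify two limits of the equivalence. It fails for attackers who edit individual cells of a data table, and for attackers who have no advice about the task.

## 1 Introduction

A learner receives a sample $S=(x_1,\dots,x_M)$ from a distribution $D$ and outputs a hypothesis, whose quality is measured on $D$. In a *poisoning attack*, an adversary first inspects $S$ and changes an $\eta$ fraction of it. The classical models of such attacks [KL93, BEK02] place no bound on the adversary's running time.

That may seem too pessimistic. Codes can correct more errors when the errors are produced in polynomial time [Lip94, MPSW05]. Likewise, a classifier can have adversarial examples that no efficient algorithm finds [GJMM20]. Could a learner also survive because the best way to poison it is hard to compute? This is the poisoning half of a question of Mahloujifar and Mahmoody [MM19]. There are three possible answers.

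- **Hardness changes what can be learned.** Some accuracy is achievable at some corruption rate against efficient attackers, but no amount of data achieves it against unbounded ones.
- **Hardness changes only the cost.** The same guarantees are achievable against both kinds of attacker, but efficient attackers can be handled with fewer samples.
- **Hardness changes nothing.**

We prove that the first answer is false for the standard contamination models, and that the second is true if one-way functions exist.

The statement depends on some conventions. An efficient attacker is a polynomial-size circuit. It may be larger than the learner, and it may depend on $D$, as attackers do in the classical models. The learner is efficient and has private coins. Finally, a small circuit that depends on $D$ must be able to estimate the quality of a hypothesis. This holds for classification error under any distribution, for parameter estimation and for hypothesis testing.

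## 2 Our Results

### 2.1 Equivalence

Among the weakest efficient attackers is a *channel*. It processes each example independently, sees nothing else, and corrupts an $\eta$ fraction in expectation. Robustness against small channels turns out to be enough.

**Theorem 2.1 (Informal).** *Suppose an efficient learner on $m$ examples of $d$ bits succeeds against all polynomial-size channels of rate $\eta$. Run it on $m$ examples drawn at random from a training set of size $O(m^5d/\varepsilon^4)$. It then succeeds against all attacks of rate $\eta$, with failure probability larger by at most $\varepsilon$.*

No cryptographic assumption is needed, and the accuracy changes by an arbitrarily small amount. The theorem also allows the attacker $k$ ways of editing each example, such as changing its label. This costs a factor $O(\log(k+1))$ in samples and a polynomial in $k$ in the size of the channels.

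The reason for the theorem is that poisoning attacks can be copied.

**Theorem 2.2 (Informal).** *There is a polynomial-time algorithm that takes a large clean sample, one poisoned version of it, and black-box access to the learner's failure test. It outputs a small channel that does almost as much damage on fresh data as the poisoned sample does to the subsampled learner.*

### 2.2 Sample Complexity

The larger training set cannot be avoided, even by redesigning the learner.

**Theorem 2.3 (Informal).** *Assume one-way functions exist, and fix $\gamma>0$. At a constant corruption rate and a small constant failure probability, some testing task needs $O(1)$ samples against efficient attackers who see the whole training set. Against unbounded attackers, every learner for this task needs $\Omega(d^{1-\gamma})$ samples.*

### 2.3 Limits of the Equivalence

**Theorem 2.4 (Informal).** *Assume one-way functions exist. In each of the following settings, some task is learnable against efficient attackers, while unbounded attackers defeat every learner however large its sample is.*

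1. *Each example is a row of a table, and the attacker may overwrite one cell in every row.*
2. *The attacker may overwrite whole examples, but its circuit is fixed before the task is drawn.*

The first setting is a form of cellwise contamination [AVYZ09]. So the usual distinction between corrupting rows and corrupting cells also determines whether hardness can make new tasks learnable.

### 2.4 Related Work

**Efficient attacks.** Mahloujifar and Mahmoody [MM19] and Etesami, Mahloujifar and Mahmoody [EMM20] give polynomial-time versions of the poisoning attacks that come from concentration of measure. These change about $\sqrt m$ examples and amplify a failure that already has non-negligible probability on clean data. They apply to the unmodified learner. Our result uses subsampling, but it matches the best attack at every rate, including attacks that cause failures never seen on clean data.

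**Adaptive and oblivious attackers.** Blanc, Lange, Malik and Tan [BLMT22] studied subsampling as a defense against attackers who see the sample. Blanc and Valiant [BV25] proved in great generality that it reduces them to attackers who only alter the distribution. The latter attackers remain computationally unbounded. Separations between the two types appear in [CHLLN23, LBK25].

**Simulation.** Our use of multiplicative weights follows the regularity and leakage-simulation lemmas of [TTV09, VZ13, JP14]. Those lemmas and [BV25] offer another route to a qualitative form of Theorem 2.1. Our direct proof gives the linear dependence on $d$ and the algorithm of Theorem 2.2.

**Cryptographic constructions.** Our examples use pairs of one-way images, as in Lamport signatures [Lam79]. They also use the observation of [MPSW05] that a bounded attacker can destroy evidence but cannot forge it. Protecting the cryptographic part of an example with a code is a technique of [DNV19, GJMM20]. Rare examples that identify the distribution are used in [LBK25]. Blanc, Huang, Malkin and Servedio [BHMS25] compare noise models when the learner, rather than the attacker, is bounded.

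## 3 Our Techniques

### 3.1 Copying an Attack

An unbounded attacker can do two things that a small circuit apparently cannot. It can insert examples that are hard to find, and it can choose which examples to corrupt by a rule that is hard to compute. Both choices may depend on the entire sample, so hardwiring one successful attack need not help on the next sample.

Fix a clean sample $S$ and a poisoned sample $S'$. After subsampling, the learner sees $m$ independent draws from $S'$. It can therefore hardly tell if the inserted examples are redrawn from a random pool of about $m^2$ of them. We store such a pool.

What remains is a choice among a few actions for each example: keep it, edit it, or replace it from the pool. We fit a randomized rule for this choice. If our rule does less damage than the attack, a hybrid argument supplies $m-1$ examples which, placed in the learner's input, expose the difference in the last remaining position. We store those examples and reweight the actions accordingly. A potential argument bounds the number of updates independently of $|S|$.

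The resulting channel is described by a short list of examples. This makes it efficient. It also makes it generalize from $S$ to $D$, by an Occam argument [BEHW87].

### 3.2 Saving Samples

Generalization needs $S$ to be longer than the description of the channel, and this requirement is real. A single $d$-bit example can hold preimages of $d/\lambda$ different $\lambda$-bit strings under a one-way function. An unbounded attacker can therefore write an example that "explains" a whole sample of about that size. An efficient attacker cannot explain even one fresh example. We build a task in which the presence of such an explanation is the only usable signal.

## 4 Definitions

Examples lie in $X=\{0,1\}^d$. For $S\in X^M$, let $U_S$ be the distribution of a uniformly chosen entry of $S$. One-way functions are taken to be length-preserving and secure against polynomial-size circuits.

### 4.1 Corruption Models

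**Definition 4.1 (Corruption model).** A corruption model has *actions* $0,1,\dots,k$.

- Action $a\ge1$ maps $x$ to $\phi_a(x)\in X$, where $\phi_1(x)=x$.
- Action $0$ overwrites $x$ by any element of a set $Z\subseteq X$, which has a designated element $z_0$.
- Action $a$ has cost $c_a(x)\in\{0,1,\infty\}$, where $c_1(x)=0$. It is *allowed* at $x$ if its cost is finite.

The model has *size* $s$ if a circuit of size $s$ computes $(a,x)\mapsto(\phi_a(x),c_a(x))$. Nothing is assumed about the complexity of $Z$.

The standard models are special cases. In the table, keeping an example is always free, and other unlisted actions are forbidden.

| Model | Actions |
|---|---|
| Strong contamination (nasty noise) | Overwrite at cost 1, with $Z=X$ |
| Clean-label poisoning | Overwrite at cost 1, with $Z$ the correctly labeled examples |
| Label flipping | One edit for each other label, at cost 1 |
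| Deletion | Change $x$ to a blank symbol, at cost 1 |
| Huber or malicious noise | Overwrite a marked example at cost 0 |
| Massart noise | Flip the label of a marked example at cost 0 |

In the last two rows, each example carries an independent random mark that the learner ignores.

**Definition 4.2 (Attack).** An *$\eta$-corruption* of $S=(x_1,\dots,x_M)$ consists of actions $a_1,\dots,a_M$ with $\sum_i c_{a_i}(x_i)\le\eta M$, together with a resulting sample $S'$. An *attack of rate $\eta$* is a randomized map from samples to their $\eta$-corruptions. It may depend on $D$ and on the learner, but not on the learner's coins. It is *efficient* if it is computed by a polynomial-size circuit.

**Definition 4.3 (Channel).** A *channel* $P$ is a randomized map that takes one example, applies an allowed action, and outputs the result. Its *rate on $D$* is its expected cost on $x\sim D$. We write $P(D)$ for its output distribution.

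We take $\eta$ to be rational and count its bit length in the size of the model.

**Discussion.** Apply a channel of rate at most $\eta$ to $m$ examples, and undo all changes if the total cost exceeds $\eta'm$, where $\eta'>\eta$. This is an attack of rate $\eta'$. It differs from the channel with probability at most

$$\Pr[\mathrm{Bin}(m,\eta)>\eta'm]\le e^{-2(\eta'-\eta)^2m}.\tag{1}$$

Hence robustness against efficient attacks implies robustness against small channels, with additional failure probability $\varepsilon$, at a rate smaller by $O(\sqrt{\log(1/\varepsilon)/m})$.

### 4.2 Learning

A learner is a randomized circuit $A$ that maps a sample to a string $h$. The task assigns to $h$ a *risk* $\rho(h)$, which depends on $D$. The *subsampled learner* $A_M$ takes $S'\in X^M$ and runs $A$ on $m$ independent draws from $U_{S'}$, where $m$ is the sample size of $A$.

**Definition 4.4 (Testable risk).** The risk is *$(s,\gamma)$-testable* if a circuit of size $s$ computes a function $\hat\rho$ with $|\hat\rho(h)-\rho(h)|\le\gamma$ for every $h$.

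For example, let $\rho(h)=\mathbb E_{x\sim D}\,\ell(h,x)$ for an efficiently computable loss $\ell\in[0,1]$. By Hoeffding's inequality and a union bound, some fixed list of $O(|h|/\gamma^2)$ examples estimates the risk of every $h$ of a given length. So this risk is testable even if $D$ is not efficiently samplable. The distance to a true parameter, the error on a chosen test point, and the correctness of a yes/no answer are testable by hardwiring the truth.

## 5 Efficient Attacks from Unbounded Attacks

Fix a corruption model and a function $f:X^m\to[0,1]$, which measures the damage done to the learner. For a distribution $\mu$ on $X$, put

$$\operatorname{val}(\mu)=\mathop{\mathbb E}_{y\sim\mu^m}f(y).$$

Algorithms may toss coins with rational biases. The circuits they output use fair coins.

**Theorem 5.1 (Copying an attack).** *There are a constant $C$ and a randomized algorithm $\mathsf{Copy}$ with the following property. Suppose the model has size $s$, and $f$ takes rational values and is computed by a circuit of size $s$. Let $\varepsilon\in(0,1)$ and*

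$$M\ge C\,m^5d\,\log(k+1)/\varepsilon^4 .$$

*For every distribution $D$, with probability at least $1-\varepsilon$ over $S\sim D^M$, the following holds for every $\eta$-corruption $S'$ of $S$. Given $S$ and the corruption, $\mathsf{Copy}$ outputs a channel $P$ such that:*

1. *(Efficiency) $P$ is a circuit of size $\operatorname{poly}(s,m,d,k,1/\varepsilon)$.*
2. *(Rate) $P$ has rate at most $\eta$ on $D$.*
3. *(Damage) $\mathbb E\operatorname{val}(P(D))\ge\operatorname{val}(U_{S'})-\varepsilon$, where the expectation is over the coins of $\mathsf{Copy}$.*

*The algorithm runs in time $\operatorname{poly}(s,k,M)$, uses $f$ as a black box, and has no further access to $D$.*

### 5.1 The Algorithm

Set

$$\alpha=\frac1{\lceil9/\varepsilon\rceil},\qquad \tau=\frac\alpha m,\qquad L=\frac{m^2}{\alpha},\qquad T=\Big\lceil\frac{2\ln(k+1)}{\tau^2}\Big\rceil,\qquad B=\Big\lceil\frac1\tau\ln\frac{T+1}\alpha\Big\rceil .$$

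A *pool* is a list $Q\in Z^L$. Given a pool, a *test* is one of the following functions from allowed pairs $(x,a)$ to $[0,1]$.

- The *cost test* is $g(x,a)=1-c_a(x)$.
- A *context test* is specified by a position $j\in[m]$ and examples $(y_i)_{i\ne j}$. For $a\ge1$,
$$g(x,a)=f(y_1,\dots,y_{j-1},\phi_a(x),y_{j+1},\dots,y_m).$$
For $a=0$, replace $\phi_a(x)$ by $z$ and average over the entries $z$ of $Q$.

A *recipe* $R$ is a pool together with a list of at most $T$ tests $g_1,\dots,g_t$. It defines a distribution on the actions allowed at $x$ by

$$\pi_R(a\mid x)\ \propto\ \prod_{r=1}^t\big(1+\tau g_r(x,a)\big).$$

The channel $P_R$ draws an action from $\pi_R(\cdot\mid x)$ and applies it. For action $0$ it outputs a uniform entry of $Q$. Write $\operatorname{rate}(R,\mu)$ for the rate of $P_R$ on $\mu$.

Let $a_1,\dots,a_M$ be the actions in the given corruption. Let $\mu^*$ be the distribution obtained by choosing $i\in[M]$ uniformly and applying $a_i$ to $x_i$, where action $0$ now outputs a uniform entry of $Q$. The *advantage* of a test is

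$$\Delta_R(g)=\mathop{\mathbb E}_{i\in[M]}\Big[g(x_i,a_i)-\mathop{\mathbb E}_{a\sim\pi_R(\cdot\mid x_i)}g(x_i,a)\Big].$$

**Algorithm $\mathsf{Copy}$.**

1. Form $Q$ from $L$ independent uniform draws among the overwritten entries of $S'$. If there are none, use $L$ copies of $z_0$. Let $R$ have pool $Q$ and no tests.
2. Draw $B$ independent context tests. In each, $j$ is uniform, $y_i\sim\mu^*$ for $i<j$, and $y_i\sim P_R(U_S)$ for $i>j$, all independently.
3. If one of these tests or the cost test has advantage greater than $\tau$, append that test to $R$ and return to Step 2.
4. Otherwise output the rounded channel $\widetilde P_R$ of Lemma 5.4.

All advantages are rational and can be computed exactly in polynomial time.

### 5.2 Analysis

We first show that the recipe imitates the attack on $S$ itself.

**Lemma 5.2 (Fitting).** *For every $S$ and every $\eta$-corruption, the algorithm appends at most $T$ tests. Its final recipe always satisfies $\operatorname{rate}(R,U_S)\le\eta+\tau$, and*

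$$\mathbb E\operatorname{val}(P_R(U_S))\ge\operatorname{val}(U_{S'})-4\alpha .$$

*Proof.* Consider the potential $\Phi=\mathbb E_i[-\ln\pi_R(a_i\mid x_i)]$. It is nonnegative, and initially it is at most $\ln(k+1)$.

Suppose $g$ is appended, and let $\bar g(x)=\mathbb E_{a\sim\pi_R(\cdot\mid x)}g(x,a)$. The update multiplies $\pi_R(a\mid x)$ by $(1+\tau g(x,a))/(1+\tau\bar g(x))$. Since $u-u^2/2\le\ln(1+u)\le u$ for $u\ge0$, the potential changes by

$$\mathbb E_i\big[\ln(1+\tau\bar g(x_i))-\ln(1+\tau g(x_i,a_i))\big]\le-\tau\Delta_R(g)+\frac{\tau^2}2<-\frac{\tau^2}2 .$$

So at most $T$ tests are appended.

The advantage of the cost test is $\operatorname{rate}(R,U_S)-\mathbb E_i\,c_{a_i}(x_i)$. It is at most $\tau$ on termination, which gives the bound on the rate.

Next we compare $\mu^*$ with $U_{S'}$. Generate $m$ draws from $\mu^*$ by choosing $m$ indices in $[M]$ and, independently, $m$ positions in the pool. The positions are distinct except with probability $m^2/(2L)\le\alpha$. Conditioned on this, and averaging over $Q$, the pool entries used are independent uniform overwritten entries of $S'$. The $m$ outputs then have distribution $U_{S'}^m$. Therefore

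$$\mathbb E_Q\operatorname{val}(\mu^*)\ge\operatorname{val}(U_{S'})-\alpha.\tag{2}$$

Finally we compare $\mu=P_R(U_S)$ with $\mu^*$. The advantage of a context test is the expectation of $f$ with $y_j\sim\mu^*$, minus its expectation with $y_j\sim\mu$, the other positions being fixed. Telescoping over the hybrids $(\mu^*)^j\times\mu^{m-j}$ gives

$$\operatorname{val}(\mu^*)-\operatorname{val}(\mu)=m\,\mathbb E_g\Delta_R(g),$$

where $g$ is drawn as in Step 2.

If the left side exceeds $2\alpha$, then $\mathbb E_g\Delta_R(g)>2\tau$. As $\Delta_R\le1$, a random context test then has advantage above $\tau$ with probability at least $\tau$. The algorithm stops in such a round with probability at most $(1-\tau)^B\le\alpha/(T+1)$.

There are at most $T+1$ rounds. So for each $Q$, the final recipe satisfies $\operatorname{val}(\mu)\ge\operatorname{val}(\mu^*)-2\alpha$ except with probability $\alpha$. Values lie in $[0,1]$, so the expected loss is at most $3\alpha$. Combining this with (2) proves the lemma. ∎

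The recipe depends on $S$ in an arbitrary way, through the attack. We handle this by treating all recipes at once.

**Lemma 5.3 (Generalization).** *If $C$ is large enough, then with probability at least $1-\alpha$ over $S\sim D^M$, every recipe $R$ satisfies*

$$\operatorname{rate}(R,D)\le\operatorname{rate}(R,U_S)+\tau\qquad\text{and}\qquad\operatorname{val}(P_R(D))\ge\operatorname{val}(P_R(U_S))-2\alpha .$$

*Proof.* The set of recipes does not depend on $S$. Its size is

$$N\le2^{Ld}\big(2+m2^{(m-1)d}\big)^T,\qquad\text{so}\qquad\ln N=O\big(m^3d\log(k+1)/\alpha^2\big).$$

Fix $R$. The quantity $\operatorname{rate}(R,U_S)$ is an average of $M$ independent variables in $[0,1]$ with mean $\operatorname{rate}(R,D)$. By Hoeffding's inequality, the first bound fails with probability at most $e^{-2M\tau^2}$.

For the second bound, let $F(u_1,\dots,u_m)\in[0,1]$ be the expectation of $f$ after $P_R$ is applied independently to each $u_j$. Then

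$$\operatorname{val}(P_R(U_S))=M^{-m}\sum_{i_1,\dots,i_m\in[M]}F(x_{i_1},\dots,x_{i_m}).$$

Each term with distinct indices has expectation $\operatorname{val}(P_R(D))$. The other terms make up a fraction at most $m^2/(2M)\le\alpha$. Changing one $x_i$ changes the average by at most $m/M$. By McDiarmid's inequality, the average exceeds its expectation by more than $\alpha$ with probability at most $e^{-2\alpha^2M/m^2}=e^{-2M\tau^2}$.

The total failure probability is at most $2Ne^{-2M\tau^2}$. This is at most $\alpha$ once

$$M\ge\frac{\ln(2N/\alpha)}{2\tau^2},$$

and the right side is $O(m^5d\log(k+1)/\alpha^4)$. ∎

It remains to remove the excess rate.

**Lemma 5.4 (Rounding).** *From $R$ one can efficiently construct a channel $\widetilde P_R$ of size $\operatorname{poly}(s,m,d,k,1/\varepsilon)$ with the following property. If $\operatorname{rate}(R,D)\le\eta+2\tau$, then $\widetilde P_R$ has rate at most $\eta$ on $D$, and*

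$$\operatorname{val}(\widetilde P_R(D))\ge\operatorname{val}(P_R(D))-3\alpha .$$

*Proof.* On input $x$, the channel $P_R$ has at most $k+L$ outcomes, one for each action $a\ge1$ and one for each pool position. Their probabilities can be computed exactly within the stated size.

Modify these probabilities in two steps. First multiply the probability of each outcome of cost $1$ by $\eta/(\eta+2\tau)$. Then round down every probability, except that of action $1$, to a multiple of $2^{-b}$, where $b=\lceil\log_2((k+L)/\tau)\rceil$. Give all removed mass to action $1$. The result can be sampled with $b$ fair coins, and its rate on $D$ is at most $\eta$.

On average over $x\sim D$, the first step moves mass at most $2\tau$ and the second moves mass at most $\tau$. So $\widetilde P_R(D)$ and $P_R(D)$ are within total variation distance $3\tau$. Their $m$-fold products are within $3m\tau=3\alpha$. ∎

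*Proof of Theorem 5.1.* Take any $S$ for which the conclusion of Lemma 5.3 holds, and any $\eta$-corruption. By Lemmas 5.2 and 5.3, the final recipe has $\operatorname{rate}(R,D)\le\eta+2\tau$. Lemma 5.4 gives Parts 1 and 2. The three lemmas lose $4\alpha$, $2\alpha$ and $3\alpha$ in expected value, and $9\alpha\le\varepsilon$. This gives Part 3. ∎

### 5.3 The Equivalence

**Theorem 5.5.** *There are a polynomial $q$ and a constant $C'$ such that the following holds. Let the model have size $s$, let the risk be $(s,\gamma)$-testable, and let $A$ be a learner of size $s$ on $m$ examples. Suppose that every channel $P$ of size at most $q(s,m,d,k,1/\varepsilon)$ and rate at most $\eta$ on $D$ satisfies*

$$\Pr_{y\sim P(D)^m}[\rho(A(y))>\beta]\le\delta .$$

*Then for every $M\ge C'm^5d\log(k+1)/\varepsilon^4$ and every attack $S\mapsto S'$ of rate $\eta$,*

$$\Pr_{S\sim D^M}[\rho(A_M(S'))>\beta+2\gamma]\le\delta+\varepsilon .$$

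*Proof.* Let $p(y)=\Pr_r[\hat\rho(A(y;r))>\beta+\gamma]$, where $r$ denotes the coins of $A$. By Hoeffding's inequality and a union bound over $y\in X^m$, there is a list of $O(md/\varepsilon^2)$ coin strings whose empirical frequency $f(y)$ is within $\varepsilon/4$ of $p(y)$ for every $y$. The function $f$ has a polynomial-size circuit.

Apply Theorem 5.1 to $f$ with error $\varepsilon/4$, and let $q$ bound the size of the resulting channels. Since $\hat\rho>\beta+\gamma$ implies $\rho>\beta$, every channel of that size and of rate at most $\eta$ has $\operatorname{val}(P(D))\le\delta+\varepsilon/4$.

Hence, except with probability $\varepsilon/4$ over $S$, every $\eta$-corruption has $\operatorname{val}(U_{S'})\le\delta+\varepsilon/2$. Replacing $f$ by $p$ costs another $\varepsilon/4$. Altogether,

$$\Pr[\hat\rho(A_M(S'))>\beta+\gamma]\le\delta+\varepsilon .$$

Finally, $\rho>\beta+2\gamma$ implies $\hat\rho>\beta+\gamma$. ∎

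The learner $A_M$ does not depend on $D$. So the theorem applies both to distribution-specific and to distribution-free guarantees.

## 6 Saving Samples with One-Way Functions

This section uses strong contamination. In a *testing task*, the learner must decide whether $D$ is a given null distribution or belongs to a given family of alternatives.

**Theorem 6.1.** *Assume one-way functions exist. Fix constants $\eta\in(0,1/10]$ and $\gamma\in(0,1)$. For all large $d$ there is a testing task on $\{0,1\}^d$, with efficiently samplable distributions, that has the following properties.*

1. *(Efficient attacks) For every $m\le\operatorname{poly}(d)$, a polynomial-time learner on $m$ examples errs with probability at most $2e^{-\Omega(\eta m)}+\operatorname{negl}(d)$ against every efficient attack of rate $5\eta/4$.*
2. *(Unbounded attacks) Every learner on $M\le\eta d^{1-\gamma}/200$ examples errs with probability at least $\delta_0$ on some distribution of the task, against some attack of rate $\eta$. Here $\delta_0>0$ is an absolute constant. If $M\ge240/\eta$, the error probability is at least $1/3$.*

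*Proof.* Let $\lambda=\lceil d^\gamma\rceil$ and $K=\lfloor(d-1)/\lambda\rfloor\ge d^{1-\gamma}/2$. Let $G:\{0,1\}^\lambda\to\{0,1\}^\lambda$ be one-way.

An example is either a *pair* $(i,y)\in[K]\times\{0,1\}^\lambda$ or a *table* $w=(w_1,\dots,w_K)\in(\{0,1\}^\lambda)^K$. Either fits in $d$ bits, including a bit for its type. A table $w$ *explains* the pair $(i,y)$ if $G(w_i)=y$.

- The null distribution $D_\varnothing$ outputs $(i,G(u))$ for uniform $i$ and $u$.
- For each table $w$, the alternative $D_w$ outputs $w$ with probability $3\eta/2$. Otherwise it outputs $(i,G(w_i))$ for uniform $i$.

*Part 1.* The learner answers "alternative" exactly when some table in its sample explains more than $m/2$ of its examples.

Under $D_w$, the number of tables in the clean sample lies in $(5\eta m/4,\,2\eta m]$, except with probability $2e^{-\Omega(\eta m)}$. In that case some copy of $w$ survives the attack. It explains at least $(1-2\eta-5\eta/4)m>m/2$ examples, so the learner is correct.

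Under $D_\varnothing$, the attack changes fewer than $m/2$ examples. So the learner errs only if some table explains an unchanged pair. Suppose this happens with probability $p$. To invert $G$ on a challenge $G(u)$, place the challenge in a uniformly chosen position of a clean sample and run the attack. Then search all tables in the output for a preimage. This succeeds with probability at least $p/m$. Since $d=\operatorname{poly}(\lambda)$, the probability $p$ is negligible.

*Part 2.* Choose $w$ uniformly. It suffices to make the corrupted samples under $D_\varnothing$ and $D_w$ close in total variation distance. Note that $M\le\eta K/100$.

First suppose $\eta M\ge240$. Let $\mathcal H$ be the following distribution on samples. Draw $w$ uniformly. Then let each example independently be $w$ with probability $3\eta/4$, and $(i,G(w_i))$ for uniform $i$ otherwise. We give two procedures that produce $\mathcal H$ exactly.

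*From $D_w$.* Replace each table, independently with probability $1/2$, by a fresh pair $(i,G(w_i))$. The cost is $\mathrm{Bin}(M,3\eta/4)$. By Chebyshev's inequality, it exceeds $\eta M$ with probability at most $12/(\eta M)$.

*From $D_\varnothing$.* For each index $i$ that occurs, take its first pair $(i,y)$ and let $w_i$ be a uniform preimage of $y$. Choose the remaining $w_i$ uniformly. The table $w$ is then uniform and independent of the sequence of indices. Rewrite every later pair with index $i$ as $(i,G(w_i))$. Finally, overwrite each example by $w$ independently with probability $3\eta/4$.

In the second procedure, the expected number of later pairs is at most $M^2/(2K)\le\eta M/200$. By Markov's inequality, their number exceeds $\eta M/8$ with probability at most $0.04$. By Chebyshev's inequality, the number of tables exceeds $7\eta M/8$ with probability at most $48/(\eta M)$.

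Turn each procedure into an attack by making no changes when it would exceed the budget. The two corrupted samples are then within total variation distance $60/(\eta M)+0.04\le0.29$. So the learner's two error probabilities sum to at least $0.71$. It errs with probability at least $1/3$ on $D_\varnothing$ or on some $D_w$.

Now suppose $\eta M<240$, and let both attacks do nothing. Consider the event that the sample has no table and no repeated index. Conditioned on it, the two samples have the same distribution. For large $d$, it has probability at least

$$(1-3\eta/2)^M\big(1-M^2/(2K)\big)\ge e^{-3\eta M}/2$$

in both cases. This is bounded below by an absolute constant, which gives $\delta_0$. ∎

By (1), a constant number of samples gives the learner of Part 1 error below $\delta_0/3$ against all polynomial-size channels of rate $\eta$. Take $\varepsilon=\delta_0/3$ in Theorem 5.5. Part 2 shows that the factor $d$ there cannot be replaced by $d^{c}$ for any constant $c<1$, whatever learner is used in place of $A_M$.

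## 7 Tasks That Hardness Makes Learnable

Throughout this section $G$ is one-way on $\lambda$ bits, $w_0$ and $w_1$ are independent and uniform, and $y_j=G(w_j)$. The learner must output a bit $b$.

### 7.1 Cellwise Corruption

An example is a row of eight $\lambda$-bit cells. The attacker may overwrite any one cell of each row at cost $0$. This is a corruption model with $k\le8\cdot2^\lambda$. For $b\in\{0,1\}$, let $D_b$ draw fresh $w_0,w_1$ and output

$$(w_b,\ w_b,\ y_0,\ y_0,\ y_0,\ y_1,\ y_1,\ y_1).$$

**Theorem 7.1.** *This task has the following properties.*

1. *(Efficient attacks) A polynomial-time learner finds $b$ from one example, with negligible error against every efficient attack.*
2. *(Unbounded attacks) There are attacks against which every learner errs with probability at least $1/2$ for some $b$, for every sample size.*

*Proof.* The learner recovers $y_0$ by majority. It outputs $0$ if one of the first two cells is a preimage of $y_0$, and $1$ otherwise.

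If $b=0$, one copy of $w_0$ survives, so the learner is correct. If $b=1$, the learner errs only when the corrupted row contains a preimage of $y_0$. The clean row can be generated from $y_0$ alone. So such an attack inverts $G$ with the same probability, using $\operatorname{poly}(\lambda)$ extra gates.

For Part 2, the attacker draws a uniform preimage of $y_{1-b}$ and uses it as $w_{1-b}$. This preserves the joint distribution of $(w_0,w_1)$. It then changes one cell so that the row begins with $(w_0,w_1)$. The distribution of the resulting row does not depend on $b$. ∎

If inverting $G$ with constant probability requires size $2^{\Omega(\lambda)}$, then defeating this learner requires size $k^{\Omega(1)}$. Under that assumption, the polynomial dependence on $k$ in Theorem 5.5 is necessary.

### 7.2 Attackers Without Advice

We return to strong contamination, with a constant $\eta\le1/10$. Draw $w_0,w_1$ and a uniform bit $b$ once, and set $\theta=(b,w_b,y_0,y_1)$. The distribution $D_\theta$ outputs $(y_0,y_1,w_b)$ with probability $3\eta/2$, and $(y_0,y_1,\bot)$ otherwise.

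**Theorem 7.2.** *On average over $\theta$, this task has the following properties.*

1. *(Efficient attacks) A polynomial-time learner on $m\le\operatorname{poly}(\lambda)$ examples errs with probability at most $e^{-\Omega(\eta m)}+\operatorname{negl}(\lambda)$ against every efficient attack of rate $\eta$ whose circuit is fixed before $\theta$ is drawn. This holds even if the circuit receives $\theta$ as input.*
2. *(Unbounded attacks) Against some attack of rate $\eta$, every learner on $M$ examples errs with probability at least $1/2-12/(\eta M)$.*

*Proof.* The learner recovers $y_0$ by majority, and outputs $0$ exactly when the third component of some example is a preimage of $y_0$. If $b=0$, the clean sample has more than $\eta m$ copies of $w_0$ except with probability $e^{-\Omega(\eta m)}$, and then one survives. If $b=1$, both $\theta$ and the clean sample can be generated from $y_0$ alone, so an error inverts $G$.

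For Part 2, the attacker draws one uniform preimage $w_{1-b}$ of $y_{1-b}$. It replaces each occurrence of $w_b$ by $w_{1-b}$, independently with probability $1/2$. The resulting sample is independent of $b$. The cost is $\mathrm{Bin}(M,3\eta/4)$, which exceeds $\eta M$ with probability at most $12/(\eta M)$. In that event the attacker makes no changes. ∎

The protection here rests on a single secret, $w_{1-b}$. As Theorem 5.1 predicts, it is lost once one large, successfully poisoned sample is available.

**Open Questions.**

1. What is the optimal dependence on $m$ in Theorem 5.5? Do about $md$ samples suffice if the original learner withstands all efficient attacks, rather than only channels?
2. Does a gap like that of Theorem 6.1, on samplable distributions, imply one-way functions?
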